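# Simultaneous Moving Horizon Estimation and Control Can Need a Superexponential Weight: Worst-Case Bounds for Lipschitz Systems

Claude

*Autonomous unpublished manuscript*

**Summary.** Simultaneous moving horizon estimation and control minimises a weighted sum of an estimation cost and a control cost. Deniz et al. linked its stability to the lengths of the two windows. We show that window lengths alone cannot guarantee stability, and we find the worst-case exponent of the weight that the estimation cost must receive. The setting is that of unconstrained, globally Lipschitz systems with quadratic costs and nominal predictions. Let $\Lambda>1$ be the Lipschitz constant, $L$ the cost controllability constant and $N_c$ the control horizon. For fixed $\Lambda$ and estimator matrices, and large $L$, the required ratio of weights is $\Lambda^{2\min\{N_c,\,L\ln L+O(L)\}}$, up to powers of $L$. Below this level, one fully measured plant with seven states diverges without noise, for all sufficiently long estimation windows. Above it, every plant of the class with a quadratic detectability certificate is robustly stabilised under explicit window conditions. We also give an open-loop stable plant that is destabilised by lengthening the control horizon.

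## 1 Introduction

Model predictive control (*MPC*) obtains a feedback law by repeatedly solving an optimal control problem over a finite window. A long window can replace a carefully designed terminal cost. If all optimal costs are at most $L$ times the current state cost, a horizon of order $L\ln L$ is stabilising, as shown by Tuna et al. [2] and refined by Köhler et al. [3].

When only noisy outputs are available, the state can be reconstructed by moving horizon estimation (*MHE*). Here too, a sufficiently long window gives robust stability under a detectability condition [1, 4]. The usual output-feedback design solves the estimation problem first and passes its result to the controller. Messina et al. [5] analysed interconnections of this kind.

The two problems can also be merged. Copp and Hespanha [6] did so through a min–max criterion. Deniz et al. [7] proposed to minimise $\varphi\Psi_E+(1-\varphi)\Psi_C$ jointly over the past states and the future inputs, where $\Psi_E$ and $\Psi_C$ are the estimation and control costs. Their Theorem 1 asserts robust stability once both windows are long enough. It places no condition on $\varphi$ and does not require the terminal cost to be a control Lyapunov function (*CLF*). They also report that the scheme is sensitive to tuning. Joint minimisation favours estimates that are cheap to control, an effect known from the risk-seeking case of Whittle's theory [8].

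The closest stability result is due to Schiller et al. [9]. For a discounted estimator and standard terminal ingredients, they prove local robust stability when the estimation weight exceeds a small-gain bound. Their general bound grows like $\Lambda^{2N_c}$, although for smooth plants it can be made independent of $N_c$ near the origin. Köhler and Zeilinger [10] penalise the initial state of the prediction and show that every weight works for incrementally stable plants. Moldenhauer et al. [11] obtain robustness margins for state-feedback MPC that are uniform in the horizon. All these conditions are sufficient ones, so they leave open whether large weights are needed. The non-robustness examples of Grimm et al. [12] concern state feedback and rely on constraints.

In this article we prove that large weights are needed. Put $\lambda=\varphi/(1-\varphi)$, and consider unconstrained $\Lambda$-Lipschitz systems with quadratic costs and nominal predictions. For each large $L$ we construct a single plant that diverges whenever

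$$\lambda\le L^{-7}\Lambda^{2\min\{N_c,\;L\ln(L/C)\}}.$$

Conversely, under quadratic detectability, global robust stability holds whenever

$$\lambda\ge CL^{3}\Lambda^{2\min\{N_c,\;L\ln(32L)\}}.$$

Both statements assume the window conditions of Section 3, and $C$ is independent of $L$ and of the windows. Thus exponential growth in $N_c$ is unavoidable, and it stops at a horizon of about $L\ln L$. This is also the horizon that [7] prescribes in place of a CLF.

Section 2 states the problem and Section 3 presents the two bounds. Section 4 gives two examples, the second of which is the core of the lower bound. Conclusions follow in Section 5, and the proofs are in the appendices.

## 2 Preliminaries and setup

### 2.1 Notation

We write $|x|$ for the Euclidean norm, $|x|_M^2=x^\top Mx$, and $t_+=\max\{t,0\}$. The symbol $\|\cdot\|$ denotes the spectral norm of a matrix or the supremum norm of a sequence. The estimate of $x_j$ computed at time $k$ is $\hat x_{j|k}$, and its error is $\tilde x_{j|k}=\hat x_{j|k}-x_j$.

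### 2.2 Problem statement

Consider the system

$$x_{k+1}=f(x_k,u_k)+w_k,\qquad y_k=h(x_k)+v_k,\tag{1}$$

with $f$ continuous. Fix horizons $N_e,N_c\ge1$ and matrices $Q,R\succ0$, and put $k_0=(k-N_e)_+$. The cost of the backward window is

$$\Psi_{E,k}=|\hat x_{k_0|k}-\bar x_{k_0}|^2_{\Pi_k}+\Phi_k,\qquad \Phi_k=\sum_{j=k_0}^{k-1}|\hat w_{j|k}|_Q^2+\sum_{j=k_0}^{k}|\hat v_{j|k}|_R^2,$$

where $\hat w_{j|k}=\hat x_{j+1|k}-f(\hat x_{j|k},u_j)$ and $\hat v_{j|k}=y_j-h(\hat x_{j|k})$. The prior is a given $\bar x_0$ while $k\le N_e$. Afterwards it is $\bar x_{k_0}=\hat x_{k_0|k-1}$, as in [7]. The arrival weights $\Pi_k$ may be adapted by any rule.

The cost of the forward window is

$$\Psi_{C,k}=\sum_{j=k}^{k+N_c-1}\big(|\hat x_{j|k}|^2+|\hat u_{j|k}|^2\big)+\Upsilon(\hat x_{k+N_c|k}),\qquad \hat x_{j+1|k}=f(\hat x_{j|k},\hat u_{j|k})\quad(j\ge k),$$

where $\Upsilon$ is a quadratic form. Other positive definite state and input weights reduce to these by a change of coordinates. At each time the simultaneous scheme (SMHEC) solves

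$$\min\ \lambda\Psi_{E,k}+\Psi_{C,k},\qquad \lambda=\frac{\varphi}{1-\varphi}>0,\tag{2}$$

over the past states and the future inputs, and applies $u_k=\hat u_{k|k}$. All results hold for every choice of global minimisers.

**Remark 1.** The forward window is nominal, as in Example 1 of [7] and in [9]. Formulations that maximise over future disturbances are not treated here.

**Definition 1.** The closed loop is *robustly stable* if there are $C'>0$ and $\mu\in(0,1)$ such that all its solutions satisfy

$$|x_k|+|\tilde x_{k|k}|\le C'\big(\mu^k(|x_0|+|\bar x_0|)+\|\boldsymbol w\|+\|\boldsymbol v\|\big).$$

It *diverges from $x_0$* if $|x_k|\to\infty$ when $\boldsymbol w=\boldsymbol v=0$ and $\bar x_0=x_0$.

### 2.3 Relationship with MHE and MPC

Let $V_i(x)$ be the optimal forward cost from $x$ with horizon $i$. Thus $V_0=\Upsilon$, and we write $V=V_{N_c}$. Problem (2) minimises $\Psi_{E,k}+V(\hat x_{k|k})/\lambda$ and applies an MPC input for $\hat x_{k|k}$. The independent MHE and MPC design is the case $1/\lambda=0$.

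## 3 Robust stability and its limits

We first analyse each window and then combine the two.

### 3.1 Estimation problem

**Assumption 1.** The map $f(\cdot,u)$ is $\Lambda$-Lipschitz for every $u$, with $\Lambda>1$, and $h$ is $\Lambda_h$-Lipschitz.

**Assumption 2.** There are $M\succeq0$ and $\nu>0$ such that, for all $x,x',u,w$,

$$|f(x,u)-f(x',u)+w|_M^2\le|x-x'|_M^2-\nu|x-x'|^2+\tfrac12|w|_Q^2+\tfrac12|h(x)-h(x')|_R^2.$$

Define

$$G=\nu+\|M\|+2\Lambda^2\|Q\|+2\Lambda_h^2\|R\|,\qquad \tau=\nu/G,\qquad \mathbb N_e=\lceil4/\tau^2\rceil.$$

**Assumption 3.** The arrival weights satisfy $(4/\tau)M\preceq\Pi_k\preceq\bar pI$ for all $k$.

**Remark 2.** Any quadratic Lyapunov function for exponential incremental input/output-to-state stability gives Assumption 2 after scaling. When $h(x)=x$ we take $M=0$, $\Lambda_h=1$ and $\nu$ equal to half the least eigenvalue of $R$. Assumption 3 then allows all weights between $0$ and $\bar pI$.

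The next lemma isolates the influence of the controller on the estimator. Put

$$n_k=\sum_{j=k_0}^{k-1}|w_j|_Q^2+\sum_{j=k_0}^k|v_j|_R^2,\qquad s_k=\big(V(x_k)-V(\hat x_{k|k})\big)_+,\qquad g_k=n_k+\frac{s_k}\lambda,$$

and let $Y_k=\Phi_k+|\tilde x_{k_0|k}|_M^2$, evaluated at the minimiser.

**Lemma 1.** *Let Assumptions 1–3 hold and $N_e\ge\mathbb N_e$. For any sequences $(x_j,w_j,v_j)$ that satisfy (1) with the applied inputs and recorded outputs,*

$$\nu\sum_{j=k_0}^k|\tilde x_{j|k}|^2\le Y_k+n_k,\tag{3}$$

$$Y_k\le2(\bar p+G)|x_0-\bar x_0|^2+2g_k\qquad(k\le N_e),\tag{4}$$

$$Y_{k+1}\le(1-\tau/2)Y_k+5(g_k+g_{k+1})\qquad(k\ge N_e).\tag{5}$$

*Consequently, for all $k$,*

$$Y_k\le2(\bar p+G)|x_0-\bar x_0|^2+(20/\tau)\max_{i\le k}g_i.\tag{6}$$

**Proof.** See Appendix A. □

This lemma is only a tool. Its proof adapts the comparison arguments of Grimm et al. [13] and Allan and Rawlings [14].

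### 3.2 Control problem

The following are the quadratic versions of the cost assumptions in [2, 7].

**Assumption 4.** There is $L\ge2$ such that $|x|^2\le V_i(x)\le L|x|^2$ for all $x$ and all $i\ge0$.

**Assumption 5.** There is $\delta\ge0$ such that $V_1\le(1+\delta)\Upsilon$.

**Remark 3.** The case $\delta=0$ means that $\Upsilon$ is a CLF. The control horizon condition of [7] can be written as $\delta L(1-1/L)^{N_c}\le1-\Delta_c^w$. The disturbance ratio $\Delta_c^w$ is zero for nominal predictions.

**Lemma 2.** *Let Assumptions 1 and 4 hold. Let $\epsilon\in(0,1]$ and let $K$ be an integer with $(1-1/L)^K\le\epsilon/4$. Then, for all $x,x'$,*

$$V(x')\le(1+\epsilon)V(x)+B|x'-x|^2,\qquad B=\frac3\epsilon\Big(L+\frac1{\Lambda^2-1}\Big)\Lambda^{2\min\{N_c,K\}}.\tag{7}$$

**Proof.** See Appendix A. □

**Remark 4.** Truncating the comparison of two trajectories to obtain a bound uniform in the horizon is the method of [11, Proposition 3]. The stability test there needs a truncation index of about $3L\ln L$. Choosing the truncation point along the optimal trajectory reduces this to about $L\ln L$, which is needed to match the lower bound.

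### 3.3 Simultaneous estimation and control

The main result is the following lower bound.

**Theorem 1.** *Fix $\Lambda>1$, $\bar p\ge0$ and positive definite $7\times7$ matrices $Q,R$. There is a constant $C$ such that, for every $L\ge C$, some continuous piecewise linear plant with seven states, three inputs and $h(x)=x$ has the following properties.*

*(a) It satisfies Assumptions 1 and 2. It satisfies Assumptions 4 and 5 for each of two terminal costs: a quadratic CLF, with $\delta=0$, and $\Upsilon(x)=|x|^2$, with $\delta=\Lambda^2$.*

*(b) Take either terminal cost, any $N_e\ge\mathbb N_e$, any $N_c$ with $\delta L(1-1/L)^{N_c}\le1$, and any*

$$0<\lambda\le\max\Big\{L/C,\ L^{-7}\Lambda^{2\min\{N_c,\;L\ln(L/C)\}}\Big\}.\tag{8}$$

*Then there is $x^\circ\ne0$ such that the SMHEC diverges from $\zeta x^\circ$ for every $\zeta>0$ and all arrival weights satisfying Assumption 3.*

*There is also a $C^\infty$ plant with the same properties, except that $\zeta$ must be sufficiently large.*

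**Proof.** See Appendix D. □

The exponent in (8) cannot be improved to leading order.

**Theorem 2.** *Let Assumptions 1–5 hold, with $N_e\ge\mathbb N_e$ and $\delta L(1-1/L)^{N_c}\le1/2$. There is $C$, depending only on $\Lambda,\nu,G$, such that the SMHEC is robustly stable whenever*

$$\lambda\ge CL^3\Lambda^{2\min\{N_c,\;L\ln(32L)\}}.\tag{9}$$

*The independent design is robustly stable under the same assumptions and window conditions.*

**Proof.** See Appendix B. □

For $N_c\le L\ln(L/C)$, the two theorems determine the worst-case weight within a factor $O(L^{10})$. For $N_c\ge L\ln(L/C)$, they show that its logarithm is

$$2(\ln\Lambda)\,L\ln L+O(L).$$

With $\Upsilon(x)=|x|^2$ and $\delta=\Lambda^2$, every horizon admitted by [7] lies in this second range. Lengthening the backward window does not remove the instability in either range.

**Remark 5.** Constraint sets with the origin in their interior do not restore stability for the piecewise linear plant. Along the divergent solutions $|x_k|$ increases. By Lemma 1 and Assumption 4, all optimal variables at time $k$ are then bounded by a fixed multiple of $|x_k|$. The constraints remain inactive until the state leaves a fixed neighbourhood of the origin, however small $\zeta$ is.

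**Remark 6.** The exponential factor is a nonlinear effect. For a linear plant $\sqrt V$ is a norm, so the inequality in (7) holds with $B=2L/\epsilon$. The proof of Theorem 2 then needs only $\lambda\ge CL^3$.

## 4 Examples

The first example shows by hand that long windows are not enough. The second explains the exponent.

### 4.1 Example 1

Let $x_{k+1}=2x_k+u_k$, $y_k=x_k$, $Q=R=1$ and $\varphi=1/2$. Take the Riccati terminal cost $\Upsilon(x)=Xx^2$, with $X=2+\sqrt5$. For every $N_c$ we have $V=\Upsilon$ and $u_k=-F\hat x_{k|k}$, where $F=(1+\sqrt5)/2$. With $\bar e=\bar x_{k_0}-x_{k_0}$, problem (2) minimises

$$\Pi_k(\tilde x_{k_0|k}-\bar e)^2+\sum_{j=k_0}^{k-1}(\tilde x_{j+1|k}-2\tilde x_{j|k})^2+\sum_{j=k_0}^k\tilde x_{j|k}^2+X(x_k+\tilde x_{k|k})^2.$$

Suppose that $\bar e\le0$ and $x_k>0$. Replacing each error by minus its absolute value increases no term. By strict convexity, all optimal errors are nonpositive, and so is the next prior error.

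Start from $\bar x_0=x_0>0$. Then $x_1\ge(2-F)x_0>0$. For $k\ge1$, stationarity in the last error gives $(2+X)\hat x_{k|k}=2x_k+2\tilde x_{k-1|k}\le2x_k$. By induction,

$$x_{k+1}\ge\Big(2-\frac{2F}{2+X}\Big)x_k>1.48\,x_k.$$

The loop diverges for all $N_e,N_c\ge1$ and all $\Pi_k\ge0$. Without constraints, the set compatibility assumption of [7] is void. Hence, for nominal predictions, Theorem 1 of [7] needs an additional condition on the weights.

### 4.2 Example 2

Put

$$\eta=\frac1L,\qquad a=\sqrt{1-\eta},\qquad b=a+\eta>1,\qquad \alpha=\frac\Lambda{1+3\eta},\qquad c=\frac{\Lambda-1}{4\Lambda}.$$

For a state $x=(z,d,q)$ and a scalar input $u$, let

$$D=\eta\min\{|d|,(3\eta|z|-|u|)_+\},\qquad E=\alpha(|q|-D)_+.$$

The plant $\Sigma_L$ has output $y=x$ and dynamics

$$\begin{aligned}z^+&=\big(a|z|+\min\{|u|,\eta|z|\}-\eta E-c(E-c|z|)_+\big)_+,\\ d^+&=a|d|+\min\{|u|,\eta|d|\},\\ q^+&=\min\{E,c|z|\}.\end{aligned}\tag{10}$$

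Without input, $z$ decays slowly. The coordinate $q$ is erased inside a dead zone of width $D$ and amplified well outside it. Once it is large, it removes a fixed fraction of $z$. A small input closes the dead zone, at the price of a slight increase in $z$.

The true value of $q$ will always be zero. The joint problem nevertheless prefers a tiny nonzero estimate, because its amplification promises a saving many steps later. To keep this estimate from being erased, the controller applies an input that increases $z$. The same happens at the next sampling time. The ratio $d/z$ sets the scale of the dead zone, which lets one plant serve a whole range of weights.

Let $\Upsilon_\star(x)=Lz^2+Ld^2+q^2$. Throughout, the terminal cost of $\Sigma_L$ is

$$\text{either }\Upsilon=\Upsilon_\star,\qquad\text{or }\Upsilon(x)=|x|^2\text{ with }La^{2N_c}\le1.\tag{11}$$

**Lemma 3.** *The following hold for all sufficiently large $L$.*

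*(a) The map (10) is $\Lambda$-Lipschitz in $x$, and $\Upsilon_\star(f(x,0))+|x|^2\le\Upsilon_\star(x)$. In particular, $V_i\le\Upsilon_\star$ for all $i$, and $\Sigma_L$ is globally exponentially stable with $u=0$.*

*(b) If $E=0$ at the first step of a plan starting from $x$, then the plan costs at least $(L-1)(z^2+d^2)$.*

*(c) For each $\theta\in(0,1]$ there are $m$ and $C_\theta$, depending only on $\Lambda$ and $\theta$, with the following property when $L$ is large in terms of $\Lambda$ and $\theta$. Let $K$ be an integer with $\sigma:=\alpha^{-K}\le L^{-2}$ and $N_c\ge K+m+2$. If $\frac12\le z\le2$, $\frac\sigma4\le\eta d\le4\sigma$ and $\theta\sigma\le|q|\le\sigma$, then*

$$V(x)\le L(z^2+d^2)+C_\theta-\tfrac18c^3La^{2K}.$$

**Proof.** See Appendix C. □

**Proposition 1.** *There is $C$, depending only on $\Lambda,Q,R,\bar p$, with the following property. Let $L\ge C$ and $N_e\ge\mathbb N_e$, let (11) and Assumption 3 hold, and let*

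$$L^6\le\lambda\le L^{-7}\Lambda^{2\min\{N_c,\;L\ln(L/C)\}}.\tag{12}$$

*Then there is a ray of initial states from which the SMHEC for $\Sigma_L$, with no noise and an exact prior, produces $x_k=b^kx_0$.*

**Proof.** See Appendix D. □

Combining this with Theorem 2 gives an upper limit on the forward window.

**Corollary 1.** *Let $L$ be large, $\Upsilon=\Upsilon_\star$ and $N_e\ge\mathbb N_e$, and let Assumption 3 hold. Fix $\lambda$ between $L^6$ and $L^{-7}\Lambda^{2L\ln(L/C)}$. The SMHEC for the open-loop stable plant $\Sigma_L$ is robustly stable for $N_c\le\frac12\log_\Lambda(\lambda/L^4)$ and unstable for every $N_c\ge\frac12\log_\Lambda(\lambda L^7)$.*

## 5 Conclusions

For Lipschitz systems with quadratic costs and nominal predictions, the stability of simultaneous estimation and control depends on the weight as well as on the windows. In the worst case, the required weight grows like $\Lambda^{2N_c}$ until $N_c$ reaches about $L\ln L$. This remains true with exact measurements of the whole state and a CLF as terminal cost, where the independent design is stable for every $N_c$.

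The lower bound is asymptotic in $L$, and its constants have not been optimised. The powers of $L$ and the $O(L)$ term in the exponent remain to be determined.

## Appendix A: Proofs of Lemmas 1 and 2

**Lemma 1.** Write $\ell_j=|\hat w_{j|k}|_Q^2+|\hat v_{j|k}|_R^2$. For $k_0\le j<k$, Assumption 2 gives

$$|\tilde x_{j+1|k}|_M^2\le|\tilde x_{j|k}|_M^2-\nu|\tilde x_{j|k}|^2+\ell_j+|w_j|_Q^2+|v_j|_R^2.\tag{13}$$

At $j=k$, Assumption 2 with $w=0$ gives $\nu|\tilde x_{k|k}|^2\le|\tilde x_{k|k}|_M^2+|\hat v_{k|k}|_R^2+|v_k|_R^2$. Summation proves (3). Young's inequality and Assumption 3 give

$$Y_k\le(1+\tau/4)\big(\Psi_{E,k}+|\bar x_{k_0}-x_{k_0}|_M^2\big).\tag{14}$$

Neither inequality uses optimality. They therefore also show that the objective is coercive, so minimisers exist.

Any past trajectory ending at $x_k$ is a candidate in (2). Hence the optimal $\Psi_{E,k}$ exceeds the backward cost of such a trajectory by at most $s_k/\lambda$. For $k\le N_e$, the candidate $x_0,\dots,x_k$ and (14) prove (4).

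Now let $k\ge N_e$ and $i=k-N_e$. The candidate $\hat x_{i|k},x_{i+1},\dots,x_k$ has the same arrival cost as the minimiser. Assumption 1 then gives

$$Y_k\le G|\tilde x_{i|k}|^2+2g_k.\tag{15}$$

By (3) and $N_e\ge4/\tau^2$, some $j\in[i+1,k]$ satisfies $G|\tilde x_{j|k}|^2\le\frac\tau4(Y_k+n_k)$. At time $k+1$, use the candidate

$$\hat x_{i+1|k},\dots,\hat x_{j|k},x_{j+1},\dots,x_{k+1}.$$

Its arrival cost is zero, so

$$\Psi_{E,k+1}\le\Phi_k-\ell_i+G|\tilde x_{j|k}|^2+2g_{k+1}.$$

Adding (13) at index $i$ and using (15), we obtain

$$\Psi_{E,k+1}+|\tilde x_{i+1|k}|_M^2\le(1-3\tau/4)Y_k+4g_k+2g_{k+1}.$$

Now (14) at time $k+1$ gives (5). Inequality (6) follows by induction. □

**Lemma 2.** Write $N=N_c$ and $\rho=1-1/L$. Let $(x_j,u_j)$ be an optimal plan from $x$, and let $x'_j$ be the response from $x'$ to the same inputs. Then $|x_j'-x_j|\le\Lambda^j|x'-x|$. We claim that

$$\sqrt{V(x')}\le\sqrt{V(x)/(1-\rho^K)}+H|x'-x|,\qquad H^2=\Big(L+\frac1{\Lambda^2-1}\Big)\Lambda^{2\min\{N,K\}}.\tag{16}$$

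For $K\ge N$ this follows from Minkowski's inequality and $\Upsilon\le L|\cdot|^2$.

For $K<N$, let

$$\beta=\min_{0\le j\le K}\big(L|x_j|^2-V_{N-j}(x_j)\big)\ge0,$$

with the minimum attained at $j^*$. Put $T_j=V_{N-j}(x_j)+\beta$. For $j<K$ we have $T_j\le L|x_j|^2$, and hence $T_{j+1}\le T_j-|x_j|^2\le\rho T_j$. It follows that $\beta\le T_K\le\rho^KT_0$, so $T_0\le V(x)/(1-\rho^K)$. By Assumption 4,

$$V(x')\le\sum_{j<j^*}\big(|x_j'|^2+|u_j|^2\big)+L|x'_{j^*}|^2.$$

The same expression without primes equals $T_0$, so Minkowski's inequality proves (16).

Finally, square (16) using $(s+t)^2\le(1+\epsilon/2)s^2+(3/\epsilon)t^2$. Since $1+\epsilon/2\le(1+\epsilon)(1-\epsilon/4)$, we obtain (7). □

## Appendix B: Proof of Theorem 2

We start with the nominal decrease, following [2]. Along an optimal plan from $x$, the remaining cost contracts by $1-1/L$ at each step. The terminal cost is therefore at most $L(1-1/L)^{N_c}|x|^2$. Shifting the plan and using Assumption 5 gives, for its first input $u$,

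$$V(f(x,u))\le V(x)-|x|^2+\delta L(1-1/L)^{N_c}|x|^2\le\Big(1-\frac1{2L}\Big)V(x).$$

Use Lemma 2 with $\epsilon=1/(8L)$ and $K=\lceil L\ln(32L)\rceil$. Apply it first between $x_{k+1}$ and $f(\hat x_{k|k},u_k)$, and then between $\hat x_{k|k}$ and $x_k$. Since $(1+\epsilon)^2(1-4\epsilon)\le1-2\epsilon$,

$$V(x_{k+1})\le(1-2\epsilon)V(x_k)+3B\Lambda^2|\tilde x_{k|k}|^2+2B|w_k|^2.$$

Put $A=3B\Lambda^2/\nu$ and $\omega=\|\boldsymbol w\|+\|\boldsymbol v\|$. Let $C'$ denote constants that do not depend on time or on the solution. By (3),

$$V(x_{k+1})\le(1-2\epsilon)V(x_k)+AY_k+C'\omega^2.\tag{17}$$

Set $\kappa=\tau/(16L)$ and $Z_k=V(x_k)+(4A/\tau)Y_k$. For a suitable $C$, condition (9) implies $\lambda\ge20A/(\tau\kappa)$. Since $s_k\le V(x_k)$ and $4\kappa\le\min\{2\epsilon,\tau/4\}$, inequalities (5) and (17) give

$$(1-\kappa)Z_{k+1}\le(1-3\kappa)Z_k+C'\omega^2\qquad(k\ge N_e).$$

For $k\le N_e$, inequalities (4) and (17) give $Z_k\le C'(|x_0|^2+|\bar x_0|^2+\omega^2)$. Robust stability follows from (3) and $|x_k|^2\le V(x_k)$. For the independent design, the same argument applies with $1/\lambda=0$. □

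## Appendix C: Proof of Lemma 3

Take $L$ so large that $\alpha\ge1+2c\ge b$.

**(a)** For fixed $u$, the map (10) is continuous and piecewise affine, so it suffices to bound its Jacobian on each open piece. We have $|\nabla D|\le\eta$ and $|\nabla E|\le\alpha(1+\eta)\le\Lambda$.

Where $E\le c|z|$, the Jacobian is a diagonal matrix of norm at most $\alpha$ plus a matrix of norm at most $\eta\alpha(1+\eta)+\alpha\eta$. Its norm is at most $\alpha(1+3\eta)=\Lambda$. Where $E\ge c|z|$, its norm is at most

$$b+(\eta+c)\Lambda+c^2+c\le b+\eta\Lambda+\tfrac34(\Lambda-1),$$

which is at most $\Lambda$ for large $L$.

For $u=0$ we have $0\le z^+\le a|z|-\eta q^+$ and $0\le q^+\le c|z|$. Hence

$$L(z^+)^2+(q^+)^2\le(L-1)z^2-q^+\big(2a|z|-(1+\eta)q^+\big)\le(L-1)z^2.$$

Together with $L(d^+)^2=(L-1)d^2$, this proves the CLF inequality.

**(b)** If $E=0$ then $q^+=0$, and if $q=0$ then $E=0$. Thus $E$ vanishes along the whole plan, so $|z_j|\ge a^j|z|$ and $|d_j|\ge a^j|d|$. The claim follows from (11) and the identity

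$$\sum_{j<i}a^{2j}+La^{2i}=L.\tag{18}$$

**(c)** Choose an integer $m$ with $(1+2c)^m\theta\ge32/c$, and put $\gamma=8\sigma/c$. Apply $u_j=3\eta z_j$ for $j<m$ and $u_j=0$ afterwards. For all $j$,

$$z_j\le(b/a)^ma^jz,\qquad d_j\le(b/a)^ma^jd.\tag{19}$$

For large $L$ we have $(b/a)^m\le2$. Thus $z_j\le4$, $|q_j|\le1$ and $D_j\le8\sigma$.

For $j<m$ we have $D_j=0$, $E_j=\alpha|q_j|\le\Lambda^mL^{-2}$ and $z_{j+1}\ge z_j-E_j$. For large $L$, it follows that $z_j\ge1/4$ and $E_j<cz_j$ during these steps. Hence $q_m=\alpha^m|q|\ge4\gamma$.

Since $(\alpha-1)\gamma\ge8\alpha\sigma$, whenever $q_j\ge2\gamma$ we have

$$E_j-\gamma\ge\alpha(q_j-\gamma),\qquad E_j\ge(1+c)q_j.\tag{20}$$

Let $J\ge m$ be the first index with $E_J\ge cz_J$. For $m\le j\le J$, (20) gives $1\ge q_j\ge\alpha^{j-m}\sigma$. So $J$ exists and $J\le K+m$.

We have $z_J\ge(a-\eta c)z_{J-1}\ge z_{J-1}/2$ and $cz_{J-1}\ge q_J\ge4\gamma$. Therefore $q_{J+1}=cz_J\ge2\gamma$. By (20) and $z_{J+1}\le az_J$, we get $E_{J+1}-cz_{J+1}\ge c^2z_J$. Consequently,

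$$z_{J+2}\le(1-c^3)a^2z_J.\tag{21}$$

Follow this plan for $J+2\le N_c$ steps, and bound the remaining optimal cost by $\Upsilon_\star(x_{J+2})$. By (18), (19) and (21), the coordinates $z$ and $d$ contribute at most

$$(b/a)^{2m}L(z^2+d^2)-c^3La^{2(J+2)}z^2.$$

The quantity $((b/a)^{2m}-1)L$ is bounded in terms of $m$. For large $L$, we also have $z^2+d^2\le5$ and $a^{2(J+2)}z^2\ge a^{2K}/8$.

The inputs contribute at most $m(12\eta)^2$. The numbers $|q_0|,\dots,|q_J|$ grow by a factor of at least $1+c$ and do not exceed one. Hence the coordinate $q$ contributes at most $2+(1-(1+c)^{-2})^{-1}$. Collecting these bounded terms into $C_\theta$ proves the claim. □

## Appendix D: Proofs of Proposition 1 and Theorem 1

### D.1 The plant

Take the product of three decoupled blocks, each with its own input: $\Sigma_L$, $\Sigma_{L'}$ with $L'=L^{1/7}$, and

$$\xi^+=\Lambda\big(|\xi|-|u|/\sqrt{L-1}\big)_+.\tag{22}$$

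The input $u=\sqrt{L-1}\,|\xi|$ shows that $L\xi^2$ is a CLF for (22). The sum of the three CLFs lies between $|x|^2$ and $L|x|^2$, and it bounds every $V_i$ for both terminal costs. For $\Upsilon=|\cdot|^2$, the input $u=0$ gives $\delta=\Lambda^2$. The product is $\Lambda$-Lipschitz, so Theorem 1(a) holds. Every block satisfies $f(0,u)=0$, so a block that starts at zero stays there.

To obtain a smooth plant, mollify each block map with componentwise error at most $1/3$. Then apply to each component a smooth function $\psi$ satisfying

$$0\le\psi'\le1,\qquad (t-2/3)_+\le\psi(t)\le(t-1/3)_+.$$

The resulting map $\tilde f$ is $\Lambda$-Lipschitz in $x$ and satisfies, componentwise,

$$(f-r)_+\le\tilde f\le f,\tag{23}$$

with $r=1$. The CLFs are diagonal, so all the properties just established persist. We treat both plants together, with $r=0$ for the piecewise linear one.

Dividing states and inputs by a number $t>0$ replaces $r$ by $r/t$, because $f$ is positively homogeneous. For equal initial states and inputs, the square roots of the forward costs under $f$ and $\tilde f$ differ by at most $r$ times a constant depending on $\Lambda,L,N_c$. This follows from the Lipschitz bound and Minkowski's inequality. Thus, when the rescaled $r$ is small enough, Lemma 3(b) and (c) hold for $\tilde f$ on $|x|\le3$ with an additive error of at most one.

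### D.2 The block $\Sigma_L$

We prove Proposition 1 in a way that also covers (23) and the presence of other blocks started at zero. The forward cost is a sum over blocks, whereas $Q$, $R$ and $\Pi_k$ need not be block diagonal. The symbol $u_k$ denotes the input of this block.

**Choice of constants.** Put

$$C_e=\frac{20}{\tau\nu},\quad C_0=1+528C_e,\quad W=\|Q\|+\|R\|+\bar p,\quad \theta=\min\Big\{\frac14,\frac{c^3}{32\Lambda^3WC_0}\Big\}.$$

Take $m$ and $C_\theta$ from Lemma 3(c), and put $C_1=16(C_\theta+5)/c^3$. None of these constants depends on $L$.

For large $L$ we have $a\alpha>1$. Let $K$ be the largest integer with $C_0L(a\alpha)^{2K}\le\lambda$, and write $\sigma=\alpha^{-K}$ and $S=La^{2K}$. Then

$$C_0S\le\lambda\sigma^2\le C_0\Lambda^2S.\tag{24}$$

Since $\lambda\ge L^6$, for large $L$ we have $K\ge0$, $S\le L$ and $\sigma\le L^{-2}/4$.

Let $T=\min\{N_c-m-2,\,(L-1)\ln(L/C_1)\}$. If $C\ge3C_1$ and $L\ge\Lambda^{2m+4}$, then (12) gives $\lambda\le L^{-6}\Lambda^{2T}$. Also $La^{2T}\ge C_1$ and $(1+3\eta)^{2T}\le L^6$, so $\lambda\le L(a\alpha)^{2T}$. Hence $K\le T$, which yields

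$$N_c\ge K+m+2,\qquad S\ge C_1\ge1,\qquad \Lambda^{2K}\sigma^2\le L^6.\tag{25}$$

**The induction.** Start from $\zeta(1,L\sigma,0)$. If $r=1$, take $\zeta$ so large that $r/(b-1)\le d_0/2$ and that $r/\zeta$ is as small as Section D.1 requires. We show that $|u_k|\ge\eta z_k$ for all $k$.

Suppose that this holds before time $k$. By (10) and (23), $q$ remains zero, while $z$ and $d$ are multiplied by $b$ at each step, with a loss of at most $r$. For $i\le k$, therefore, $z_i$ is nondecreasing, $z_i\ge b^iz_0/2$, and $\sigma/2\le\eta d_i/z_i\le2\sigma$. Rescale so that $z_k=1$. Then $|x_i|^2\le2$ for $i\le k$.

**The estimate is accurate.** First, $s_i\le V(x_i)\le2L$. Inequalities (3), (6) and (24) give

$$|\tilde x_{i|i}|^2\le2LC_e/\lambda\le L\sigma^2\qquad(i\le k).$$

We use this to show that $s_i\le33S$. This is immediate if $16a^{2K}\ge1$. Otherwise, apply Lemma 2 to the block, with $\epsilon=16a^{2K}$ and index $K-\lfloor L\rfloor$. This is allowed because $(1-1/L)^L\ge1/4$. For large $L$, the resulting constant satisfies $B\le2L^2\Lambda^{2K-2L+2}$.

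The other blocks contribute nothing to $V(x_i)$ and a nonnegative amount to $V(\hat x_{i|i})$. If $s_i>0$, the value of this block at the estimate is at most $2L$. Hence, by (25) and for large $L$,

$$s_i\le2L\epsilon+BL\sigma^2\le32S+2L^9\Lambda^{2-2L}\le33S.$$

A second application of (3), (6) and (24) gives

$$|\tilde x_{j|k}|\le\sigma/4\qquad(k_0\le j\le k).\tag{26}$$

In particular, the current estimate $(\hat z,\hat d,\hat q)$ of the block satisfies

$$\tfrac34\le\hat z\le\tfrac54,\qquad \sigma/4\le\eta\hat d\le4\sigma,\qquad |\hat q|\le\sigma/4.$$

**A small input is not optimal.** Suppose that $|u_k|<\eta$. Then $3\eta\hat z-|u_k|\ge\eta\ge\hat d$. Thus $D=\eta\hat d\ge|\hat q|$, and $E=0$ at the first predicted step. By Lemma 3(b), allowing for the approximation error, the forward cost of the block is at least

$$L(\hat z^2+\hat d^2)-3.$$

Now move $\hat q$ away from zero by $\theta\sigma$ and reoptimise the inputs of this block. Leave all other decision variables unchanged. By Lemma 3(c), the forward cost of the block becomes at most

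$$L(\hat z^2+\hat d^2)+C_\theta+1-c^3S/8.$$

In the backward window only two residuals change: $\hat v_{k|k}$, and either $\hat w_{k-1|k}$ or, if $k=0$, the arrival residual. By (26), each had norm at most $\Lambda\sigma/2$. By (24) and the choice of $\theta$, the term $\lambda\Psi_{E,k}$ increases by at most

$$\lambda W(\Lambda\theta+\theta^2)\sigma^2\le2\Lambda^3WC_0\theta S\le c^3S/16.$$

The objective therefore changes by at most $C_\theta+4-c^3S/16$, which is negative by (25). This contradicts optimality.

The induction is complete, and $z_k\to\infty$. If $r=0$, then $x_k=b^kx_0$ for every $\zeta>0$, which proves Proposition 1. □

### D.3 Small weights

Start the block (22) at $\xi_0=\zeta$ and the other blocks at zero. Suppose that $\xi_{i+1}\ge\sqrt\Lambda\,\xi_i$ for $i<k$.

Since $f(0,u)=0$, the sequences $x_j=0$, $w_j=0$, $v_j=y_j$ are consistent with the recorded data. For these sequences, $s_i=0$ and $n_i\le\|R\|\xi_k^2/(1-1/\Lambda)$ for $i\le k$. Applied to them, Lemma 1 bounds every $|\hat x_{j|k}|$ in the backward window by a constant multiple of $\xi_k$. The constant is independent of $L$, $\lambda$ and the windows.

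Replace $\hat x_{k|k}$ and all future inputs by zero. The forward cost vanishes. The backward cost increases by at most $\|Q\|\Lambda^2|\hat x_{k-1|k}|^2+\|R\|\xi_k^2$, or by at most $(\bar p+\|R\|)\xi_0^2$ if $k=0$. Optimality gives $|u_k|^2\le C_2\lambda\xi_k^2$, where $C_2$ depends only on $\Lambda,Q,R,\bar p$. Therefore

$$\xi_{k+1}\ge\Lambda\Big(1-\sqrt{C_2\lambda/(L-1)}\Big)\xi_k-r\ge\sqrt\Lambda\,\xi_k,$$

provided that $\lambda\le L/C$ with $C$ large and that $r/\zeta$ is small. The loop diverges.

### D.4 Completion of the proof

Let $\lambda$ satisfy (8), and let $C_*$ be a constant that works in Sections D.2 and D.3. If $\lambda\le L/C_*$, use Section D.3. If $\lambda\ge L^6$, use Section D.2 for $\Sigma_L$.

In the remaining case, (8) gives $\lambda\le L^{-7}\Lambda^{2N_c}$. For large $L$ we also have

$$(L')^6\le L/C_*<\lambda<L^6\le(L')^{-7}\Lambda^{2L'\ln(L'/C_*)}.$$

Thus (12) holds with $L'$ in place of $L$. Condition (11) holds for both three-state blocks, because $L'(1-1/L')^{N_c}\le L(1-1/L)^{N_c}\le1$ when $\delta=\Lambda^2$. Section D.2 therefore applies to $\Sigma_{L'}$. Taking $C\ge C_*$ large enough proves Theorem 1. □
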